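# Optimal Learning under Risk of Ruin in Survival Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit models usually let the learner keep playing however much it has lost. In survival bandits, posed as an open problem at COLT 2019, rewards are added to an initial budget $B$ and play stops when the budget runs out. The best known result is a Pareto-optimal policy that needs rewards in $\{-1,0,1\}$ and knowledge of the horizon $T$.

We first determine the minimax regret for $K$ arms with arbitrary rewards in $[-1,1]$. It is $\Theta(\min\{T,\sqrt{KT}+KT/B\})$, and a simple index policy attains it without knowing $T$. We also find the leading constant of the long-run regret. We then lift both restrictions on Pareto optimality. For every dominated family of bounded reward distributions, we prove that some policy that never uses $T$ is exactly Pareto-optimal, even against competitors that do use it.

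## 1 Introduction

A trading desk, a new venture and a clinical program all learn by trial and error, and each is shut down once its losses grow too large. The multi-armed bandit is the standard model of such learning. In its usual form, however, the learner plays for a fixed number of rounds, so a bad pull costs only one bad reward.

Perotto et al. (2019) introduced *survival bandits*, in which a bad pull can end the game, and asked how such a game should be played optimally. Riou, Honda and Sugiyama (2022) showed that linear regret is unavoidable and proposed Pareto optimality as the goal. Their policy splits the budget equally among the arms and releases more of it after a delay that grows with the horizon. They proved it Pareto-optimal for rewards in $\{-1,0,1\}$.

Three questions remain. How large is the unavoidable regret as a function of the budget? Does the Pareto guarantee extend to general rewards? Can it be achieved without knowing the horizon? We answer all three.

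The last question is the hardest. To identify the best arm, the learner must eventually return to arms that have lost their share of the budget. Doing so at any finite time seems to add a risk of ruin, which a competitor who knows the horizon can avoid by waiting longer. We construct a prior under which every survival-maximizing policy is *certain* to pull a long-neglected arm again before it can be ruined. Such a pull can be moved to the present at no risk.

Section 2 defines the model and illustrates the difficulty. Section 3 analyzes an index policy. Section 4 shows that this policy has the minimax regret rate and computes the long-run constant. Section 5 characterizes the optimal policies for our prior and derives a Pareto-optimal policy that does not use the horizon. Proofs omitted from the main text appear in the appendices.

### 1.1 Related Work

The closest work is Riou, Honda and Sugiyama (2022). We owe to them the Pareto criterion, the equal split of the budget, and the idea of delaying further exploration when the horizon is known. Our Lemma 3 is a finite-horizon relative of their lower bound on the ruin probability. Without the horizon, their guarantee is only approximate. To our knowledge, the minimax regret was not known for any reward class.

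A trade-off of the form $KT/B$ appears in the Pareto regret frontier of Lattimore (2015) and in conservative bandits (Wu et al., 2016). Kumar and Kleinberg (2022) study budgets that can be replenished. These models single out a default arm, whereas here every arm may be ruinous. Mandal et al. (2023) consider random horizons that the policy cannot influence. Ben-Porat et al. (2022) study users who may depart. They write the objective as a mixture, over hidden types, of products that depend only on counts, and they compare policies that differ in one action. Lemma 8 uses a comparison of this kind.

Several of our tools are classical. Tracking the lowest index that an arm ever reaches goes back to Weber (1992) and Audibert and Bubeck (2009). We also use exponential tilting from ruin theory (Asmussen and Albrecher, 2010), priors with one good arm (Feldman, 1962), mixture likelihood ratios (Robbins, 1970), sparse forced exploration (Robbins, 1952), and compactness of decision rules (Wald, 1950; Le Cam, 1955).

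## 2 Survival Bandits

There are $K\ge2$ arms and a known budget $B>0$. An *instance* $F=(F_1,\dots,F_K)$ consists of unknown distributions on $[-1,1]$, with means $\mu_k$ and largest mean $\mu^*$. Arm $k$ holds an i.i.d. sequence of rewards from $F_k$, and $Y_k(n)$ denotes the sum of the first $n$ of them.

In round $t$, a *policy* chooses an arm $a_t$ as a measurable function of the history and an independent random seed. It then receives the next reward of that arm. Let $n_k(t)$ be the number of pulls of arm $k$ in the first $t$ rounds, and set
$$S_k(t)=Y_k(n_k(t)),\qquad S(t)=\sum_k S_k(t),\qquad B_t=B+S(t).$$
Play stops at the *ruin time* $\tau=\inf\{t:B_t\le0\}$.

The *return* of a policy $\pi$ is $V_T(\pi,F)=\mathbb E[S(T\wedge\tau)]$, and its survival probability is $\mathrm{Surv}(\pi,F)=\Pr(\tau=\infty)$. With $\mu^*_+=\max\{\mu^*,0\}$, for every $t$ we have
$$-B-1\le V_T(\pi,F)\le\mu^*_+\,\mathbb E[T\wedge\tau]\le t+T\mu_+^*\Pr(\tau>t).\tag{1}$$

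We consider two objectives. The first is the *regret* against the best policy that knows the instance:
$$R_T(\pi,F)=V_T^*(F)-V_T(\pi,F),\qquad V_T^*(F)=\sup_\sigma V_T(\sigma,F).$$

The second is Pareto optimality. A *horizon-aware* policy is a sequence $(\pi^T)_{T\ge1}$ of policies, and it is *anytime* if $\pi^T$ does not depend on $T$. We say that $(\sigma^T)$ *dominates* $(\pi^T)$ on a class $\mathcal F$ if
$$\frac{V_T(\sigma^T,F)-V_T(\pi^T,F)}{T}$$
has a nonnegative lower limit for every $F\in\mathcal F$ and a positive upper limit for some $F\in\mathcal F$. A policy is *Pareto-optimal* if no horizon-aware policy dominates it.

### 2.1 Example

Let $K=B=2$, with rewards $\pm1$ as in the table.

| | Probability of $+1$ | Mean | Probability that $Y_k$ ever reaches $-1$ |
|---|---|---|---|
| Arm 1 | $3/4$ | $1/2$ | $1/3$ |
| Arm 2 | $2/3$ | $1/3$ | $1/2$ |

Suppose that each arm receives one unit of budget and is closed once it loses that unit. Ruin then has probability $1/6$. With another probability $1/6$, only the worse arm stays open. The long-run return per round is therefore at most $7/18$.

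A horizon-aware policy can reopen arm 1 after $\sqrt T$ rounds, when the budget is large. This raises the return per round to $5/12$, and the added risk vanishes as $T$ grows. An anytime policy would have to reopen arm 1 at a finite time, which raises its ruin probability when arm 1 always pays $-1$. So we cannot obtain an anytime solution by adding exploration to the equal split while keeping its ruin probabilities.

## 3 An Index Policy for Bounded Rewards

Our algorithm credits each arm with a bonus and pulls the arm with the largest balance per pull.

> **Algorithm 1.**
> **Input:** bonuses $0<b_1\le b_2\le\cdots$.
> In round $t$, pull an arm that maximizes $\dfrac{b_t+S_k(t-1)}{n_k(t-1)}$. An arm that has not been pulled has index $+\infty$.

By Hoeffding's lemma, $\exp(-2z(Y_k(n)-n\mu_k)-2z^2n)$ is a supermartingale. Ville's inequality then gives, for all $b,z>0$,
$$\Pr\big(\exists n:\ Y_k(n)\le(\mu_k-z)n-b\big)\le e^{-2bz}.\tag{2}$$

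The next lemma bounds the total reward along every sample path, so it controls ruin and regret together.

**Lemma 1.** *Fix an arm $i$ and let $\theta_s=\inf_{n\ge1}(b_s+Y_i(n))/n$. Then $\theta_s\le\mu_i$ almost surely, and $\Pr(\theta_s<\mu_i-z)\le e^{-2b_sz}$ for $z>0$. Moreover, Algorithm 1 satisfies*
$$S(t)\ge\sum_{s\le t}\theta_s-K(b_t+2)\qquad\text{for all }t\le\tau.$$

Capping the bonus at a fraction of the budget gives the following guarantee.

**Theorem 2.** *Let $B\ge8K$ and $b_t=\min\{B/(4K),\sqrt{t/K}\}$. For every $F$ and $T$, Algorithm 1 has*
$$V_T\ge\mu^*T-\frac{5KT}{B}-2\sqrt{KT}-2K.$$

## 4 Minimax Regret

The lower bound uses instances with a single profitable arm. Let $L=\lceil B\rceil$.

**Lemma 3.** *Let $\gamma>0$ and $\mu=\tanh(\gamma/2)$. In the instance $F^k$, let all rewards be $\pm1$, with mean $\mu$ for arm $k$ and mean $-\mu$ for the other arms. Every policy satisfies*
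$$\frac1K\sum_kR_T(\pi,F^k)\ge\big(e^{-\gamma L/K}-e^{-\gamma L}\big)(\mu T-L).$$

Together with Theorem 2, this determines the minimax regret.

**Theorem 4.** *For all $K\ge2$, $T\ge1$ and $B>0$,*
$$\inf_\pi\sup_FR_T(\pi,F)=\Theta\Big(\min\Big\{T,\ \sqrt{KT}+\frac{KT}{B}\Big\}\Big),$$
*with universal constants. An anytime policy attains the upper bound. The lower bound holds already for rewards in $\{-1,0,1\}$.*

For $T\gg K$, a budget of order $\sqrt{KT}$ is thus necessary and sufficient for the classical regret rate.

In the long run we can also identify the constant. The safety of arm $k$ is measured by its Lundberg exponent
$$\gamma_k=\sup\{\theta\ge0:\mathbb E_{F_k}e^{-\theta X}\le1\}\in[0,\infty].$$
Lundberg's inequality states that $\Pr(\exists n:Y_k(n)\le-b)\le e^{-\gamma_kb}$ for $b>0$. Even a learner who knows the instance can do little better than the safest arm.

**Lemma 5.** *Let $\mu^*>0$, and let $\Gamma$ be the largest $\gamma_k$ among the arms that are not identically zero. Then $\mu^*\le\tanh(\Gamma/2)$ and*
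$$\limsup_T V_T^*(F)/T\le\mu^*\big(1-e^{-\Gamma(B+1)}\big).$$
*If $B$ and the rewards are integers, $B+1$ can be replaced by $B$.*

Define
$$r^*=\inf_{(\pi^T)}\sup_F\limsup_T\frac{R_T(\pi^T,F)}T,\qquad \Phi(u,v)=\sup_{\gamma>0}\tanh(\gamma/2)\big(e^{-\gamma u}-e^{-\gamma v}\big).$$

**Theorem 6.** *For $B\ge K$,*
$$\Phi(L/K,\,L)\le r^*\le\Phi\big((B-K+1)/K,\ B+1\big).$$
*Hence, as $B\to\infty$,*
$$r^*=\frac{c_K+o(1)}B,\qquad c_K=\max_{z>0}\frac z2\big(e^{-z/K}-e^{-z}\big).$$
*If rewards are restricted to $\{-1,0,1\}$ and $B$ is a multiple of $K$, then $r^*=\Phi(B/K,B)$ exactly.*

Taking $z=K$ shows that $c_K\ge(1-e^{1-K})\,K/(2e)$.

## 5 Pareto Optimality without the Horizon

Fix a probability measure $\lambda$ on $[-1,1]$ that gives positive mass to both $[-1,0)$ and $(0,1]$. Let $\mathcal F_\lambda$ be the class of instances whose arms all have densities with respect to $\lambda$, and let $\mathcal F_\lambda^+$ be the subclass with $\mu^*>0$.

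The uniform measure on $\{-1,0,1\}$ gives the class studied in earlier work. A mixture of Lebesgue measure and atoms at all rationals covers every rational-valued distribution, every distribution with a density, and all mixtures of these. Below, $C$ denotes a constant that depends only on $\lambda$ and $K$, and its value may change from line to line.

Section 5.1 sets up a Bayesian problem whose only objective is survival. Section 5.2 proves an inequality that all its solutions obey. Section 5.3 uses this inequality to reorder pulls so that the policy also learns the best arm.

### 5.1 Bayesian Planning

Write $\sigma\succeq\pi$ if $\mathrm{Surv}(\sigma,F)\ge\mathrm{Surv}(\pi,F)$ for all $F\in\mathcal F_\lambda^+$. Call $\pi$ *admissible* if $\sigma\succeq\pi$ implies $\pi\succeq\sigma$.

Reweighting $\lambda$ on $[-1,0)$ gives a distribution $Q$ with the same null sets and with mean $-m<0$. There is $\gamma>0$ with $\mathbb E_Qe^{\gamma X}=1$, and the distribution $G(dx)=e^{\gamma x}Q(dx)$ has mean $\nu>0$. For $y\ge0$, define
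$$G_y(dx)=e^{yx-\psi(y)}G(dx),\qquad\psi(y)=\log\mathbb E_Ge^{yX}\in[\nu y,\,y].$$

Our prior draws an arm $k$ uniformly and draws $y$ uniformly from $[0,\delta]$. In the resulting instance $F^{k,y}$, arm $k$ has law $G_y$ and all other arms have law $Q$. The constant $\delta\in(0,1/2]$ depends only on $\lambda$ and $K$, and is specified in Appendix C. A policy is *Bayes-optimal* if it maximizes the prior average of the survival probability.

**Lemma 7.** *Up to $\lambda$-null sets, policies form a compact metrizable space on which $\pi\mapsto\Pr_F^\pi(\tau>t)$ is continuous for every $F\in\mathcal F_\lambda$ and every $t$. Some policy is both Bayes-optimal and admissible.*

Let $\mathbb Q$ denote the law of the process when every arm has law $Q$. At time $t$, the likelihood ratio of $F^{k,y}$ against $\mathbb Q$ and its average over $y$ are
$$w_k(y)=e^{(\gamma+y)S_k(t)-n_k(t)\psi(y)},\qquad\phi_k(t)=\frac1\delta\int_0^\delta w_k(y)\,dy.$$
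Let $\mathcal H_t$ consist of the first $t$ rounds together with the next arm $a_{t+1}$. On $\{\tau>t\}$, define the *risk*
$$\rho_t=\sum_k\frac1\delta\int_0^\delta w_k(y)\,\mathrm{Pr}_{F^{k,y}}(\tau<\infty\mid\mathcal H_t)\,dy=\mathbb E_{\mathbb Q}\Big[\sum_k\phi_k(\tau)\ \Big|\ \mathcal H_t\Big].\tag{3}$$
The second equality is a change of measure, since $\tau<\infty$ almost surely under $\mathbb Q$. The prior probability of ruin after time $t$ equals $\frac1K\mathbb E_{\mathbb Q}[\rho_t;\tau>t]$.

### 5.2 Characterizing the Bayes-Optimal Policies

We first show that a Bayes-optimal policy never pulls an arm whose chance of being the good one is far below the chance of ruin.

**Lemma 8.** *Every Bayes-optimal policy satisfies $\phi_{a_{t+1}}(t)\ge\rho_t/C$, $\mathbb Q$-almost surely on $\{\tau>t\}$.*

To make both sides explicit, define the *score* $Z_k$ and the *level* $U_t$ by
$$Z_k(t)=\gamma S_k(t)-\log(n_k(t)+1),$$
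$$U_t=\frac{\gamma B}K+\frac1K\sum_k\log(n_k(t)+1)+\log(B+2)+\log\log(t+3).$$
The level is positive and nondecreasing in $t$.

**Lemma 9.** *For every history, $\log\phi_k(t)\ge Z_k(t)\ge\min\{\log\phi_k(t),0\}-C$. For every policy, $\log\rho_t\ge-U_t-C$ on $\{\tau>t\}$.*

The logarithm in the score comes from averaging over $y$. It acts as a slowly growing tax on each arm, and the proceeds are shared equally among all arms. The next theorem makes this precise.

**Theorem 10.** *There is a constant $C_*=C_*(\lambda,K)$ with the following property. For every Bayes-optimal policy and every $F\in\mathcal F_\lambda$, almost surely, for all $k$ and all $t\le\tau$,*
$$Z_k(t)+\frac{\log(t+1)}{2K}\le\gamma\Big(B_t-\frac BK\Big)+K\log(B+2)+C_*.\tag{4}$$

*Proof.* The law of any finite history under $F$ is absolutely continuous with respect to its law under $\mathbb Q$, so it suffices to work under $\mathbb Q$.

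If arm $j$ is pulled in round $t+1$, Lemmas 8 and 9 give $Z_j(t)\ge-U_t-C$. One pull lowers a score by at most $\gamma+\log2$. Scores start at zero and $U_t$ is nondecreasing. Hence $Z_j(t)\ge-U_t-C$ for all $j$ and all $t\le\tau$.

Let $\Sigma=\sum_j\log(n_j(t)+1)$. The scores sum to $\gamma(B_t-B)-\Sigma$, so
$$\begin{aligned}Z_k(t)&\le\gamma(B_t-B)-\Sigma+(K-1)U_t+C\\&\le\gamma\Big(B_t-\frac BK\Big)-\frac\Sigma K+K\log(B+2)+K\log\log(t+3)+C.\end{aligned}$$
Finally, $\Sigma\ge\log(t+1)$ and $K\log\log(t+3)\le\frac1{2K}\log(t+1)+C$. ∎

### 5.3 Learning: Exploration at No Risk

Call arm $k$ *due* at time $t$ if
$$Z_k(t)+\frac{\log(t+1)}{2K}>\gamma\Big(1-\frac BK\Big)+K\log(B+2)+C_*.$$
A due arm stays due until it is pulled. By (4), a Bayes-optimal policy keeps its budget above $1$ for as long as any arm is due. This lets us make the pull early.

**Lemma 11.** *Let $\pi$ be Bayes-optimal and fix $t$. Consider a measurable rule that names a due arm on some set of histories of length $t$. There is a policy $\pi'\succeq\pi$ that agrees with $\pi$ for $t$ rounds and pulls the named arm in round $t+1$ whenever there is one. In particular, $\pi'$ is Bayes-optimal.*

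We can now prove the main result.

**Theorem 12.** *For every $\lambda$, $K$ and $B$ as above, there is an anytime policy $\pi$ with the following properties.*

1. *For every $F\in\mathcal F_\lambda^+$, $S(t)/t\to\mu^*$ almost surely on $\{\tau=\infty\}$.*
2. *The policy $\pi$ is Pareto-optimal on $\mathcal F_\lambda$.*
3. *As $B\to\infty$ with $\lambda$ and $K$ fixed,*
$$\sup_{F\in\mathcal F_\lambda}\limsup_T\frac{R_T(\pi,F)}T\le(1+o(1))\frac K{2eB}.$$

If $\lambda$ has atoms at $\pm1$, the lower bound of Theorem 6 applies to $\mathcal F_\lambda$. Part 3 is then asymptotically optimal up to the factor $1/(1-e^{1-K})$.

*Proof.* **Construction.** In round $i^2$, let the *candidate* be arm $1+(i\bmod K)$. In every other round, let it be the arm with the largest empirical mean. Unpulled arms count as $+\infty$, and ties go to the lowest index.

Let $\pi_0$ be Bayes-optimal and admissible (Lemma 7). Obtain $\pi_{t+1}$ from $\pi_t$ by Lemma 11, naming the candidate for round $t+1$ whenever it is due at time $t$. The policies $\pi_t,\pi_{t+1},\dots$ agree for $t$ rounds, so they define an anytime policy $\pi$. This policy pulls the candidate whenever the candidate is due.

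For all $t$ and all $F\in\mathcal F_\lambda^+$,
$$\mathrm{Pr}^\pi_F(\tau>t)=\mathrm{Pr}^{\pi_t}_F(\tau>t)\ge\mathrm{Surv}(\pi_0,F).$$
Hence $\pi\succeq\pi_0$, and $\pi$ is Bayes-optimal and admissible.

**Part 1.** Work on $\{\tau=\infty\}$. An arm pulled only finitely often has an eventually constant score. It is then due at all large times and is pulled in infinitely many square rounds, which is a contradiction. So every arm is pulled infinitely often, and all empirical means converge.

The score of an arm with mean $\mu^*>0$ tends to infinity. Thus in all large non-square rounds the candidate has mean $\mu^*$ and is due. This proves part 1. Bounded convergence then gives
$$V_T(\pi,F)/T\to\mu^*\,\mathrm{Surv}(\pi,F)\qquad\text{for }F\in\mathcal F_\lambda^+.\tag{5}$$

**Part 2.** Suppose that $(\sigma^T)$ dominates $\pi$, with a positive upper limit at $F^0$. By (1), $F^0\in\mathcal F^+_\lambda$. Choose horizons $T_i$ along which this upper limit is attained. By Lemma 7, we may assume that $\sigma^{T_i}$ converges to a policy $\sigma$.

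By (1) and continuity, for every $F\in\mathcal F_\lambda^+$,
$$\limsup_i\frac{V_{T_i}(\sigma^{T_i},F)}{T_i}\le\inf_t\mu^*\,\mathrm{Pr}_F^\sigma(\tau>t)=\mu^*\,\mathrm{Surv}(\sigma,F).$$
Comparing with (5) gives $\sigma\succeq\pi$, with strict inequality at $F^0$. This contradicts admissibility.

**Part 3.** By (1), we may assume $\mu^*>0$. Let $k$ be a best arm. If ruin occurs, apply (4) at $t=\tau$ and use $\log(n+1)\le\log(1+B^2)+n/B^2$. This shows that $Y_k(n)\le\eta n-b'$ for some $n$, where
$$\eta=\frac1{\gamma B^2},\qquad b'=\frac BK-C\log(B+2).$$
For large $B$ we have $b'>0$. By (1), (2) and (5), the long-run regret per round is at most
$$\mu^*e^{-2b'(\mu^*-\eta)_+}\le\eta+\frac1{2eb'}=(1+o(1))\frac K{2eB}.\qquad∎$$

## 6 Conclusions and Discussion

We have solved survival bandits under two criteria. Under the minimax criterion, the risk of ruin adds a term $KT/B$ to the classical regret, and a simple index policy achieves this rate. Under the Pareto criterion, neither integer rewards nor knowledge of the horizon is needed.

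Theorem 12 has three limitations. It proves existence and does not give an efficient algorithm. It requires a dominating measure, so unlike Theorems 4 and 6 it does not treat all distributions on $[-1,1]$ at once. Its constant $K/(2e)$ also exceeds $c_K$, although their ratio tends to one exponentially fast in $K$. Whether these limitations can be removed remains open.

## A The Index Policy: Proofs from Section 3

**Proof of Lemma 1.** The law of large numbers gives $\theta_s\le\mu_i$, and (2) gives the tail bound.

Suppose that by time $t$ arm $k$ has been pulled $n\ge1$ times, most recently in round $u$. In that round its index was at least the index of arm $i$, which is at least $\theta_u$. Thus $b_u+Y_k(n-1)\ge\theta_u(n-1)$, and this also holds when $n=1$. Since $\theta_s$ is nondecreasing in $s$ and at most $1$,
$$S_k(t)\ge\theta_un-b_t-2\ge\sum_{s\le t:\,a_s=k}\theta_s-b_t-2.$$
The resulting bound is trivial for unpulled arms. Summing over $k$ completes the proof. ∎

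**Proof of Theorem 2.** Apply Lemma 1 to a best arm. We first show that
$$\mu^*\Pr(\tau<\infty)\le3K/B\qquad\text{if }\mu^*>0.\tag{6}$$
Since $K(b_t+2)\le B/2$, ruin implies $\sum_s\theta_s^-\ge B/2$, where $\theta_s^-=\max\{-\theta_s,0\}$.

All rounds with $b_s=B/(4K)$ share one value of $\theta_s$. That value is negative with probability at most $e^{-B\mu^*/(2K)}\le2K/(B\mu^*)$.

In the remaining rounds $b_s=\sqrt{s/K}$, and integrating the tail bound gives $\mathbb E\theta_s^-\le e^{-2b_s\mu^*}/(2b_s)$. These expectations sum to at most
$$\int_0^\infty\frac{e^{-2\mu^*\sqrt{s/K}}}{2\sqrt{s/K}}\,ds=\frac K{2\mu^*}.$$
By Markov's inequality, these rounds contribute $B/2$ or more with probability at most $K/(B\mu^*)$. This proves (6).

It follows that $\mu^*\mathbb E[T\wedge\tau]\ge\mu^*T-5KT/B+2KT/B$, and this inequality is trivial when $\mu^*\le0$. By Lemma 1,
$$S(T\wedge\tau)\ge\mu^*(T\wedge\tau)-\sum_{s\le T}(\mu^*-\theta_s)-K(b_T+2).$$
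The sum has expectation at most $\sum_{s\le T}1/(2b_s)\le2KT/B+\sqrt{KT}$. Also $K(b_T+2)\le\sqrt{KT}+2K$. Taking expectations gives the claim. ∎

## B Minimax Regret: Proofs from Section 4

**Proof of Lemma 3.** Let $\mathbb P_0$ be the law of the process when all arms have $\pm1$ rewards with mean $-\mu$. Under $\mathbb P_0$, $S(t)$ is the same random walk for every policy, with $S(\tau)=-L$ and $\mathbb E_0\tau=L/\mu$.

The likelihood ratio of $F^k$ against $\mathbb P_0$ is $e^{\gamma S_k(t)}$. By the AM–GM inequality,
$$\frac1K\sum_k\mathrm{Pr}_{F^k}(\tau\le t)=\mathbb E_0\Big[\frac1K\sum_ke^{\gamma S_k(\tau)};\ \tau\le t\Big]\ge e^{-\gamma L/K}\,\mathbb P_0(\tau\le t).$$
The policy that always pulls arm $k$ has $\Pr_{F^k}(\tau\le t)=e^{-\gamma L}\mathbb P_0(\tau\le t)$.

Every policy has $V_T(\pi,F^k)\le\mu\sum_{t=0}^{T-1}\Pr_{F^k}(\tau>t)$, with equality when it always pulls arm $k$. The average regret is therefore at least
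$$\mu\big(e^{-\gamma L/K}-e^{-\gamma L}\big)\sum_{t=0}^{T-1}\mathbb P_0(\tau\le t).$$
The last sum equals $T-\mathbb E_0[T\wedge\tau]\ge T-L/\mu$. ∎

**Proof of Theorem 4.** *Upper bound.* If $B<8K$ or $T<K$, the bound $R_T\le2T$ suffices.

Otherwise, for an arbitrary policy, let $M_t=S(t)-\sum_{s\le t}\mu_{a_s}$. Considering separately whether or not ruin occurs by time $T$ gives
$$S(T\wedge\tau)\le\max\{\mu^*T,-B\}+|M_{T\wedge\tau}|.$$
The martingale $M$ has increments of conditional variance at most one. Hence $V_T^*\le\max\{\mu^*T,-B\}+\sqrt T$. Combining this with Theorem 2 and $V_T\ge-B-1$ shows that Algorithm 1 has regret at most $5KT/B+5\sqrt{KT}$.

*Lower bound.* Let $A_1=\min\{T,\sqrt{KT}\}$ and $A_2=\min\{T,KT/B\}$. It suffices to prove lower bounds of both orders.

With rewards in $\{0,1\}$ ruin is impossible. The classical result that some Bernoulli instance forces regret $\Omega(A_1)$ therefore applies (Auer et al., 2002, proof of Theorem 5.1).

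Next take $\gamma=K/L$ in Lemma 3. Then $\frac13\min\{1,K/L\}\le\mu\le K/(2L)$, so $\mu T\ge A_2/6$.

- If $\mu T\ge2L$, the regret is at least $(e^{-1}-e^{-2})\mu T/2\ge A_2/60$.
- If $\mu T<2L$, then $(\mu T)^2<2L\mu T\le KT$. Hence $A_2\le6A_1$, and the classical bound suffices. ∎

**Proof of Lemma 5.** Convexity gives $e^{-\theta x}\le\cosh\theta-x\sinh\theta$ on $[-1,1]$. A best arm therefore has $\mathbb Ee^{-\theta X}\le1$ whenever $\theta\ge0$ and $\tanh(\theta/2)\le\mu^*$. This proves the first claim.

For the second claim we may assume $\Gamma<\infty$, by (1). Pulls of identically zero arms change nothing and can be skipped. So $V_T^*\le\mu^*\sup\mathbb E[T\wedge\tau]$, where the supremum is over policies that avoid such arms.

Fix such a policy and fix $\theta>\Gamma$. There is $\varepsilon>0$ with $\mathbb Ee^{-\theta X}\ge1+\varepsilon$ for every remaining arm. Let $N_t=e^{-\theta S(t\wedge\tau)}$ and $D=e^{\theta(B+1)}$. Then $N_t\le D$, and
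$$D\ge\mathbb EN_t\ge1+\varepsilon\sum_{s<t}\mathbb E[N_s;\tau>s].$$
Some $s<t$ therefore has $\mathbb E[N_s;\tau>s]\le D/(\varepsilon t)$. For this $s$,
$$1\le\mathbb EN_s\le D\Pr(\tau\le t)+D/(\varepsilon t).$$
So $\Pr(\tau>t)\le1-1/D+1/(\varepsilon t)$, uniformly over policies. Now use $\mathbb E[T\wedge\tau]\le t+T\Pr(\tau>t)$, and let $T\to\infty$, then $t\to\infty$, then $\theta\downarrow\Gamma$.

In the integer case $S(\tau)=-B$, so we can take $D=e^{\theta B}$. ∎

**Proof of Theorem 6.** The lower bound follows from Lemma 3 by letting $T\to\infty$.

For the upper bound, run Algorithm 1 with the constant bonus $b=(B-K+1)/K$ for $t_0=\lceil\sqrt T\rceil$ rounds. If the learner has survived and $B_{t_0}\ge8K$, restart with the policy of Theorem 2 for the budget $B_{t_0}$. Otherwise play arbitrarily.

By (1) we may assume $\mu^*>0$. Let arm $i$ attain $\Gamma$. Since $\Gamma>0$ and the arm is not identically zero, Jensen's inequality gives $\mu_i>0$. Let $E$ be the event that $Y_i(n)>-b$ for all $n$. Lundberg's inequality gives $\Pr(E)\ge1-e^{-\Gamma b}$.

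On $E$, the law of large numbers gives $\theta=\inf_n(b+Y_i(n))/n>0$. In the first phase, an arm is then pulled only when its cumulative reward exceeds $-b$. So $S_k>-b-1$ for every $k$, and $S_i>-b$. Summing gives $S>-Kb-(K-1)=-B$, so ruin does not occur in this phase. By Lemma 1, $B_{t_0}\to\infty$ on $E$ as $T\to\infty$.

Fix $B'\ge8K$. The event $\{\tau>t_0,\ B_{t_0}\ge B'\}$ is determined by the first phase, and its probability has lower limit at least $\Pr(E)$. Apply Theorem 2 on this event, and the bound $S(T\wedge\tau)\ge-B-1$ off it. This yields
$$\liminf_TV_T/T\ge\mu^*\Pr(E)-5K/B'.$$
Let $B'\to\infty$. If $\Gamma=\infty$, the long-run regret is zero. Otherwise, Lemma 5 bounds it by
$$\mu^*\big(e^{-\Gamma b}-e^{-\Gamma(B+1)}\big)\le\Phi(b,B+1).$$

If the rewards are integers and $K$ divides $B$, then $Y_i(n)\le-b$ implies $Y_i(n)\le-B/K$. The integer case of Lemma 5 then gives the bound $\Phi(B/K,B)$, which matches the lower bound.

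For the asymptotics, substitute $\gamma=z/B$ in either bound and multiply by $B$. The function being maximized converges locally uniformly to $\frac z2(e^{-z/K}-e^{-z})$. For large $B$ it is at most $\frac z2e^{-z/(2K)}$, so the suprema converge to $c_K$. ∎

## C Pareto Optimality: Proofs from Section 5

### C.1 Compactness

**Proof of Lemma 7.** Represent a policy by the functions $p_t(a_{1:t};x_{1:t-1})$, the probability that it chooses the arms $a_{1:t}$ when it is fed the rewards $x_{1:t-1}$. These functions satisfy
$$p_0=1,\qquad p_t\ge0,\qquad\sum_{a_t}p_t=p_{t-1}.$$
Conversely, any sequence that satisfies these constraints almost everywhere defines a policy through the ratios $p_t/p_{t-1}$.

The constraints define a closed subset of a countable product of unit balls of the spaces $L^\infty(\lambda^{t-1})$, each with the weak-* topology. This subset is compact by the Banach–Alaoglu theorem, and it is metrizable because the spaces $L^1(\lambda^{t-1})$ are separable. If the arms have densities $f_k$, then
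$$\mathrm{Pr}_F^\pi(\tau>t)=\sum_{a_{1:t}}\int p_t(a_{1:t};x_{1:t-1})\,\mathbf 1\{\tau>t\}\prod_{s\le t}f_{a_s}(x_s)\,d\lambda^t,$$
which is continuous in $p_t$.

The survival probability and its prior average are infima over $t$ of continuous functions, so both are upper semicontinuous. In particular, a Bayes-optimal policy $\sigma$ exists.

For any chain $\{\pi_\alpha\}$ under $\succeq$, the sets $\{\pi:\pi\succeq\pi_\alpha\}$ are nonempty, closed and nested. By compactness they have a common point. Zorn's lemma therefore gives an admissible policy $\pi\succeq\sigma$. This policy is Bayes-optimal because the prior is supported on $\mathcal F_\lambda^+$. ∎

### C.2 The Arms That a Bayes-Optimal Policy Pulls

We first fix the constants. Let $-\ell<0$ be the smallest point in the support of $\lambda$. Choose $d\in(0,\ell)$ with $\lambda([d,1])>0$, and set
$$I^-=[-\ell,-\ell+d],\qquad I^+=[d,1].$$
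Both intervals have positive $Q$-mass.

Let $q>0$ be the probability that a random walk with steps from $G$, started at zero, never goes below zero. Each $G_y$ stochastically dominates $G$, so its walk has this property with probability at least $q$. Define
$$\kappa=(e^{\gamma d}-1)\,Q(I^+)\,Q(I^-)\,\frac qK,\qquad\delta=\frac\kappa2.$$
Since $e^{\gamma d}Q(I^+)\le\mathbb E_Qe^{\gamma X}=1$, we have $0<\kappa<1$.

**Proof of Lemma 8.** Fix a history with $\tau>t$ and weights $w_k(y)$, and let $j=a_{t+1}$. For $\beta>0$, define
$$W(\beta)=\min_\sigma\sum_{k\ne j}\frac1\delta\int_0^\delta w_k(y)\,\mathrm{Pr}^\sigma_{F^{k,y}}(\text{ruin from initial budget }\beta)\,dy.$$
For $\beta\le0$, let $W(\beta)=\sum_{k\ne j}\phi_k(t)$.

After normalizing the weights, this is a Borel Markov decision problem with finitely many actions and nonnegative costs. Its state is $(j,(S_k,n_k)_k,\beta)$. Such problems have a Borel value function and a Borel optimal stationary policy (Bertsekas and Shreve, 1978, Chapter 9). So the minimum is attained by policies $\sigma_\beta$ that depend measurably on $\beta$, $j$ and the history.

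*Step 1: extra budget helps by a constant factor.* The function $W$ is nonincreasing. We claim that
$$W(\beta')\le(1-q/K)\,W(\beta)\qquad\text{if }\beta'>0\text{ and }\beta'\ge\beta+\ell.\tag{7}$$
Starting from $\beta'$, run $\sigma_\beta$ until it would have been ruined from $\beta$. If $\beta\le0$, this moment is time zero. Rewards are at least $-\ell$, so the true budget is still positive at that moment. Now pull one uniformly random arm forever. Under every $F^{k,y}$, this survives with probability at least $q/K$. This proves (7).

*Step 2: a reward from $G$ is better than a reward from $Q$.* Write $f(x)=W(B_t+x)$ and $D=\mathbb E_Qf(X)$. For independent $X,X'\sim Q$,
$$D-\mathbb E_Gf=\tfrac12\,\mathbb E\big[(e^{\gamma X'}-e^{\gamma X})(f(X)-f(X'))\big].$$
The integrand is nonnegative and symmetric in $X$ and $X'$. When $X\in I^-$ and $X'\in I^+$, it is at least $(e^{\gamma d}-1)\frac qKf(X)$ by (7).

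Since $I^-$ is a lower tail and $f$ is nonincreasing, $\mathbb E_Q[f(X);X\in I^-]\ge Q(I^-)D$. Hence
$$\mathbb E_Gf\le(1-\kappa)D.\tag{8}$$

*Step 3: comparison with a random pull.* Under every $F^{k,y}$ with $k\ne j$, arm $j$ has law $Q$. Dropping the term $k=j$ from (3) therefore gives $\rho_t\ge D$.

Consider instead pulling a uniformly random arm, observing its reward $X$, and then running $\sigma_{B_t+X}$. Under $F^{k,y}$, the density of $X$ with respect to $Q$ is at most $1-\frac1K+\frac1Ke^{\delta}e^{\gamma x}$. The term $k=j$ contributes at most $\phi_j(t)$ to the risk. By (8), the risk of this alternative is at most
$$\phi_j(t)+\Big(1-\frac1K\Big)D+\frac{e^\delta(1-\kappa)}KD\le\phi_j(t)+\Big(1-\frac\kappa{4K}\Big)\rho_t,$$
where we used $e^\delta(1-\kappa)\le e^{-\kappa/2}\le1-\kappa/4$.

Suppose that the event $\{\tau>t,\ \phi_j(t)<\kappa\rho_t/(4K)\}$ has positive $\mathbb Q$-probability. Switching to the alternative on this event strictly lowers the prior probability of ruin, which contradicts Bayes optimality. ∎

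### C.3 Scores and Risk

**Proof of Lemma 9.** Write $S=S_k(t)$ and $n=n_k(t)$. Since $S\ge-n$, $\psi(y)\le y$ and $\delta\le1/2$,
$$\phi_k(t)\ge\frac{e^{\gamma S}}\delta\int_0^\delta e^{-2ny}\,dy\ge\frac{e^{\gamma S}}{1+2n\delta}\ge e^{Z_k(t)}.$$

For the second inequality there are two cases.

- If $S\le\nu n/2$, then $w_k(y)\le e^{\gamma S-y\nu n/2}$. Integrating gives $\phi_k(t)\le Ce^{Z_k(t)}$.
- If $S>\nu n/2$, then $Z_k(t)\ge\gamma\nu n/2-\log(n+1)\ge-C$.

We turn to the risk. All expectations below are under $\mathbb Q$ and conditional on $\mathcal H_t$. The ruin time has finite expectation, because the budget has drift $-m$. Let $z_k=\mathbb ES_k(\tau)$, so that $\sum_kz_k\ge-B-1$.

The process $S_k+m\,n_k$ is a martingale with bounded increments. Optional stopping gives
$$\mathbb En_k(\tau)+1=n_k(t)+1+\frac{S_k(t)-z_k}m\le C\,(n_k(t)+1)(1+|z_k|).$$
By (3), the first part of the lemma and Jensen's inequality, every $k$ satisfies
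$$\log\rho_t\ge\mathbb EZ_k(\tau)\ge\gamma z_k-\log(n_k(t)+1)-\log(1+|z_k|)-C.\tag{9}$$

If $\rho_t\ge1$, there is nothing to prove. Otherwise, (9) forces $z_k\le C\log(t+3)$ for every $k$. Together with $\sum_kz_k\ge-B-1$, this gives
$$1+|z_k|\le C(B+2)\log(t+3).$$
Substituting this into (9) and averaging over $k$ yields $\log\rho_t\ge-U_t-C$. ∎

### C.4 Moving a Pull Forward

**Proof of Lemma 11.** The policy $\pi'$ follows $\pi$ for $t$ rounds. If no arm is named, it keeps following $\pi$.

If arm $k$ is named, $\pi'$ pulls it and stores the reward $X$. It then simulates $\pi$ from time $t$, making the pulls that $\pi$ requests. The first time $\pi$ requests arm $k$, it is handed $X$ and no new pull is made. From then on, $\pi'$ follows the simulation exactly.

Fix $F\in\mathcal F_\lambda$, and run both policies with the same seed and the same reward sequences. Then $X$ is the reward that $\pi$ would receive at its next pull of arm $k$. Until that pull, arm $k$ remains due along the run of $\pi$. By Theorem 10, the budget of $\pi$ almost surely stays above $1$ throughout this period. The corresponding budgets of $\pi'$ differ by $X\ge-1$, so they are positive.

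If $\pi$ never requests arm $k$, both policies survive. If it does, the two policies have consumed the same rewards at that point, and their budgets coincide afterwards. Thus, almost surely, $\pi'$ is ruined only if $\pi$ is ruined. ∎
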